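# A Short Proof of mFDR Control for Pre-Routed LLM Judging via Budget Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

PACE sends each evaluation instance to one LLM Judge, estimates the risk that the verdict disagrees with a human, and reports the largest set whose average estimated risk is at most α. Its main theorem bounds the marginal false discovery rate (mFDR) even when the router is learned from the test batch. The original proof uses nine lemmas and a consistency proposition. We give a self-contained proof from two elementary facts. First, a kernel estimate is accurate whenever two explicit sums are positive. Second, the distance between the reported set and a fixed-threshold set is bounded deterministically in terms of two sample averages. The only probabilistic estimates needed are first- and second-moment bounds. The argument recovers the full original rate under weaker smoothness conditions and makes the bound two-sided.

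## 1 Introduction

A selective evaluation system withholds some of its Judges' verdicts so that the remaining ones can be trusted. If it reports $R$ verdicts and $V$ of them disagree with the human preference, a natural requirement is

$$\mathrm{mFDR}:=\frac{\mathbb E[V]}{\mathbb E[R]}\le\alpha .$$

PACE (Anonymous, 2026) meets this requirement asymptotically with one Judge evaluation per instance. Suppose there are $n$ calibration instances and $m$ test instances, the router has stability rates $\gamma_m$ and $\zeta_m$, and the population coverage is at least $p_0$. For bandwidths of order $n^{-1/5}$, Theorem 1 of that paper states that

$$\mathrm{mFDR}\le\alpha+\frac{C}{p_0}\left(m^{-1/2}+n^{-1/5}+\gamma_m^{1/2}n^{1/10}+\zeta_m^{1/2}\right).\tag{1}$$

The difficulty is that the test batch determines both the routing groups and the reporting cutoff. The original proof addresses this in three layers. It develops an $L_1$ perturbation theory for kernel ratios. It then localizes the empirical cutoff through a uniform deviation bound. Finally, it decouples each verdict from its selection using leave-one-out risks and reporting indicators. This raises a question:

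*Can (1) be proved without analyzing a random denominator or a random cutoff?*

We show that it can, in three steps. (1) The estimation error is controlled by the signs of two sums, to which Chebyshev's and Markov's inequalities apply. (2) A deterministic inequality shows that the reporting rule nearly agrees with any fixed threshold whose cost nearly balances the available risk budget. (3) At the population cutoff, cost and budget have the same mean, and the resulting oracle rule has mFDR exactly α. PACE inherits this value up to the fraction of instances on which it differs from the oracle.

This paper makes three contributions:

1. **A shorter proof.** We prove (1) in full, without invoking any result of the original paper.
2. **A budget-balance inequality.** Lemma 1 controls the running-average rule for arbitrary scores, so dependence and ties need no separate treatment.
3. **A slightly stronger theorem.** We bound $|\mathrm{mFDR}-\alpha|$, replace $\zeta_m^{1/2}$ by $\zeta_m$, and need no continuity of the confidence densities or differentiability of the risks.

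## 2 Related Work

**Guarantees for LLM Judges.** Jung et al. (2025) calibrate a cascade of Judges, and Badshah et al. (2026) calibrate a reporting threshold under exchangeability. The procedure and theorem studied here are due to Anonymous (2026), whose proof is the only earlier one we know. We retain three of its ideas: comparing everything with the population router, bounding the effect of a misrouted calibration point by the height of the kernel, and using symmetry to keep kernel mass near an endpoint. All three are argued in full below.

**Local-FDR selection.** The running-average rule comes from Sun & Cai (2007), and its pooled form from Cai & Sun (2009). Basu et al. (2018) describe it as a knapsack problem in which low-risk items create capacity and high-risk items consume it. They prove asymptotic validity and optimality for a weighted version. Lemma 1 turns that description into a finite-sample perturbation inequality, which we have not seen stated elsewhere. Marandon et al. (2022) obtain rates for the plug-in rule in parametric mixtures, using empirical-process bounds under VC-dimension conditions.

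**Plug-in estimation.** Reading an estimator's error from the sign of its estimating equation is a classical device in M-estimation (Huber, 1964). Splitting a wrong threshold decision into a large estimation error or a small margin is standard in classification (Audibert & Tsybakov, 2007), and the original proof also uses it.

## 3 Preliminaries

There are $M$ Judges, with $M$ fixed. On an instance $X$, Judge $g$ would produce a confidence $C^{(g)}$ and a disagreement indicator $D^{(g)}\in\{0,1\}$. The $m$ test records and $n$ calibration records are independent copies of $(X,(C^{(g)},D^{(g)})_{g\in[M]})$. Test records carry an index $i$. Calibration records carry a prime and an index $k$.

A router maps instances to $[M]$. The router $\widehat\rho$ is fitted to $X_1,\dots,X_m$, possibly with independent randomization, and $\widehat\rho^{(-i)}$ is fitted without $X_i$. Thus $\widehat\rho$ is independent of the calibration sample, and $\widehat\rho^{(-i)}$ is independent of $X_i$.

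We write $x_+=\max(x,0)$ and $K_h(z)=K(z/h)/h$. The symbol $\lesssim$ hides a constant that does not depend on $n$, $m$, $p_0$, or the bandwidth scale $h$. We set $\mathrm{mFDR}=0$ if $\mathbb E[R]=0$.

## 4 Method

We recall the three stages of PACE.

**Pre-routing.** Test instance $i$ goes to Judge $G_i=\widehat\rho(X_i)$. Put $C_i=C_i^{(G_i)}$ and $D_i=D_i^{(G_i)}$.

**Local-FDR calibration.** For a router $\rho$, define the weights

$$w_{\rho,k}(g,c):=\mathbf 1\{\rho(X'_k)=g\}\,K_{h_g}\big(c-C_k^{\prime(g)}\big).$$

The estimated risks are

$$\widehat\ell_g(c):=\frac{\sum_k w_{\widehat\rho,k}(g,c)\,D_k^{\prime(g)}}{\sum_k w_{\widehat\rho,k}(g,c)},\qquad \widehat L_i:=\widehat\ell_{G_i}(C_i),\tag{2}$$

with $\widehat\ell_g(c)=1$ if the denominator vanishes.

**Pooled selection.** Sort the estimated risks increasingly, breaking ties in any way, and let

$$\widehat k:=\max\Big\{k\in\{0,\dots,m\}:\ \sum_{j\le k}\big(\widehat L_{(j)}-\alpha\big)\le0\Big\}.\tag{3}$$

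Set $R_i=1$ for the first $\widehat k$ instances in this order and $R_i=0$ for the rest. Then $R=\sum_iR_i$ and $V=\sum_iD_iR_i$.

## 5 Theoretical Analysis

Section 5.1 states the conditions. Sections 5.2 and 5.3 give the two ingredients and the theorem, and Section 5.4 compares the argument with the original. All proofs are in Appendix A.

### 5.1 Assumptions and Regularity Conditions

Each condition below follows from the assumption with the same number in Anonymous (2026). The first is unchanged.

**Assumption 1 (Routing stability).** *There are a deterministic router $\rho^\star$ and sequences $\zeta_m,\gamma_m\downarrow0$ such that, for a fresh instance $X$,*

$$\frac1m\sum_i\Pr\{\widehat\rho(X_i)\ne\widehat\rho^{(-i)}(X_i)\}\lesssim\zeta_m,$$

$$\frac1m\sum_i\Pr\{\widehat\rho^{(-i)}(X)\ne\rho^\star(X)\}\lesssim\gamma_m,\qquad \Pr\{\widehat\rho(X)\ne\rho^\star(X)\}\lesssim\gamma_m.$$

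Stars denote quantities under $\rho^\star$. Thus $G^\star=\rho^\star(X)$, $C^\star=C^{(G^\star)}$, $D^\star=D^{(G^\star)}$, and

$$\ell_g^\star(c):=\mathbb E[D^\star\mid G^\star=g,\ C^\star=c],\qquad L^\star:=\ell^\star_{G^\star}(C^\star).$$

The starred test variables are i.i.d. across $i$ and independent of the calibration sample.

**Assumption 2 (Kernel regularity).** *For each $g$, we have $\Pr(G^\star=g,\ C^\star\in dc)=q_g(c)\,dc$, where $q_g$ is supported on a common compact interval $I$ and $0<q_-\le q_g\le q_+<\infty$ on $I$. Each $\ell_g^\star$ is $\Lambda$-Lipschitz on $I$. The kernel $K$ is a bounded symmetric probability density with $\mu:=\int|z|K(z)\,dz<\infty$.*

The common support is also an interval in the original analysis (see its Lemmas 2 and 6). That analysis further requires Lipschitz densities, a bounded Lipschitz derivative of $\ell_g^\star$, and a finite second moment of $K$.

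**Assumption 3 (Population cutoff).** *Let $\Psi_\alpha(t):=\mathbb E[(L^\star-\alpha)\mathbf 1\{L^\star\le t\}]$. There is $t^\star\in(\alpha,1)$ with $\Psi_\alpha(t^\star)=0$ and $p^\star:=\Pr(L^\star\le t^\star)\ge p_0>0$. Moreover,*

$$\Pr\{|L^\star-t^\star|\le u\}\lesssim u\quad\text{for all }u>0,\qquad b:=\mathbb E(\alpha-L^\star)_+>0.$$

In place of the last display, the original assumption includes $\Pr\{|L^\star-t^\star|\le u\}\le C_Lu$ and $-\Psi_\alpha(t^\star-u)\ge c_\Psi u$ for $0<u\le u_0$. The first bound extends to all $u$ with constant $\max(C_L,1/u_0)$. The second gives $b\ge c_\Psi u_0>0$, because $\Psi_\alpha\ge-b$ everywhere.

### 5.2 Consistency of Local-FDR Estimation

Suppose $h_g\asymp h$ for all $g$, and set

$$\varepsilon:=h+(nh)^{-1/3}+(\gamma_m/h)^{1/2}+\zeta_m.\tag{4}$$

We need only that all but an $O(\varepsilon)$ fraction of instances, in expectation, are routed as by $\rho^\star$ and have estimation error $O(\varepsilon)$.

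**Proposition 1 (Accuracy on most instances).** *Under Assumptions 1 and 2, there is a constant $a\ge1$ such that*

$$\frac1m\sum_{i=1}^m\Pr\big\{G_i\ne G_i^\star\ \text{ or }\ |\widehat L_i-L_i^\star|>a\varepsilon\big\}\lesssim\varepsilon.$$

The proof, in Appendix A.2, clears the denominator of (2) before taking any expectation.

### 5.3 mFDR Control

In rule (3), a score $x<\alpha$ adds $\alpha-x$ to a shared budget, and reporting a score $x>\alpha$ costs $x-\alpha$. The next lemma compares (3) with a fixed threshold through these two totals.

**Lemma 1 (Budget balance).** *Apply rule (3) to any real scores $x_1,\dots,x_m$, obtaining indicators $R_i$. For any threshold $t$, define the cost and the budget by*

$$A:=\frac1m\sum_i(x_i-\alpha)_+\mathbf 1\{x_i\le t\},\qquad B:=\frac1m\sum_i(\alpha-x_i)_+ .$$

*Then, for every $b>0$,*

$$\frac1m\sum_i\big|R_i-\mathbf 1\{x_i\le t\}\big|\le\frac1m+\frac{|A-b|+|B-b|}{b}.$$

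The proof is in Appendix A.1. For the oracle scores and $t=t^\star$, both $A$ and $B$ have mean equal to the constant $b$ of Assumption 3. Combining this observation with Proposition 1 gives the main result.

**Theorem 1 (mFDR control).** *Suppose Assumptions 1–3 hold and $h_g\asymp h$ for all $g$. With $R_i^\star:=\mathbf 1\{L_i^\star\le t^\star\}$,*

$$\frac1m\sum_i\mathbb E|R_i-R_i^\star|\lesssim m^{-1/2}+\varepsilon,\qquad |\mathrm{mFDR}-\alpha|\lesssim\frac{m^{-1/2}+\varepsilon}{p_0}.\tag{5}$$

*In particular, if $h_g\asymp n^{-1/5}$, then*

$$|\mathrm{mFDR}-\alpha|\lesssim\frac1{p_0}\left(m^{-1/2}+n^{-1/5}+\gamma_m^{1/2}n^{1/10}+\zeta_m\right).\tag{6}$$

*Hence (1) holds, and $\mathrm{mFDR}\to\alpha$ as $n,m\to\infty$ whenever $\gamma_m=o(n^{-1/5})$ and $\zeta_m=o(1)$.*

The proof is in Appendix A.3.

### 5.4 Comparison with the Original Argument

Table 1 shows what replaces each part of the original proof. Numbers in the middle column refer to Anonymous (2026).

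*Table 1: Ingredients of the two proofs.*

| Task | Original proof | This proof |
|---|---|---|
| Kernel ratio under a learned router | Ratio perturbation, total-variation and integrated fluctuation bounds, small-denominator events (Lemmas 1–4 and 7, Proposition 1) | Signs of two sums |
| Smoothing bias | Second-order expansion with boundary terms (Lemma 6) | One Lipschitz bound |
| Data-dependent selection | Dvoretzky–Kiefer–Wolfowitz inequality and cutoff localization (Lemma 8) | Lemma 1 and two sample means |
| Dependence between errors and selection | Router-specific risks, leave-one-out indicators, four-term decomposition (Lemmas 5 and 9, Appendix C.4) | Direct comparison with $D_i^\star R_i^\star$ |

The cruder bias bound loses nothing in (1). The original proof obtains an $L_1$ kernel error of order $n^{-2/5}$ and then takes its square root at the selection step. A deterministic bias of order $h$ affects only scores within $O(h)$ of the cutoff. It therefore costs $O(h)=O(n^{-1/5})$, with no square root.

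## 6 Limitations

As in the original theorem, the constants depend on the unknown distribution, so the bound does not certify level α at a given sample size. We do not claim that the rates are optimal. Proposition 1 is tailored to the mFDR theorem and does not reproduce the separate $L_1$ estimation rate of the original paper.

## 7 Conclusion

The mFDR guarantee of PACE follows from accuracy of most estimated risks and a deterministic property of running averages. Leave-one-out stability is needed only once, in a union bound on the probability that a test instance is misrouted.

## A Detailed Proofs for the Theoretical Analysis

### A.1 Proof of Lemma 1

*Proof.* Relabel the scores in the order used by the rule, so that $x_1\le\dots\le x_m$, and let $r:=\#\{i:x_i\le t\}$. Both selected sets are initial segments, so the quantity to bound is $|\widehat k-r|/m$.

Put $T_k:=\frac1m\sum_{j\le k}(x_j-\alpha)_+$, so that $T_r=A$. The constraint in (3) is equivalent to $T_k\le B$. Indeed, both hold if $k=0$ or $x_k\le\alpha$, and otherwise $\sum_{j\le k}(x_j-\alpha)=m(T_k-B)$. Since the summands of $T_k$ are nondecreasing,

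$$kT_j\le jT_k\qquad(0\le j\le k\le m).$$

If $\widehat k\ge r$, then $\widehat kA\le rT_{\widehat k}\le rB$, and so

$$(\widehat k-r)\,b\le\widehat k\,(b-A)+r\,(B-b).$$

If $\widehat k<r$, put $k=\widehat k+1\le r$. Maximality of $\widehat k$ gives $rB\le rT_k\le kA$, and so

$$(r-\widehat k-1)\,b\le r\,(b-B)+k\,(A-b).$$

Both right-hand sides are at most $m(|A-b|+|B-b|)$. Dividing by $mb$ proves the lemma. □

### A.2 Proof of Proposition 1

*Proof.* Put $u:=a\varepsilon$ and $\kappa:=q_-/16$. Since $h_g\lesssim\varepsilon$, we can fix $a\ge1$ so that $q_+\Lambda\mu h_g\le2\kappa u$ for all $g$.

The claim is trivial when $\varepsilon$ exceeds a fixed positive constant. We may therefore assume that $u\le1$ and that $\int_0^{|I|/(2h_g)}K\ge1/4$ for all $g$. Every $c\in I$ has a subinterval of $I$ of length $|I|/2$ on one side of it, so symmetry of $K$ gives

$$\int_IK_{h_g}(c-v)\,dv\ge\tfrac14\qquad(c\in I).\tag{7}$$

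**Routing.** Insert $\widehat\rho^{(-i)}(X_i)$ between $G_i$ and $G_i^\star$. Since $X_i$ is independent of $\widehat\rho^{(-i)}$, a union bound and Assumption 1 give

$$\frac1m\sum_i\Pr(G_i\ne G_i^\star)\lesssim\zeta_m+\gamma_m\lesssim\varepsilon,\tag{8}$$

where we used $\gamma_m\le h\varepsilon^2\le\varepsilon$.

**Two sums.** For a router $\rho$, a group $g$, and $c\in I$, define

$$S_\rho^\pm(g,c):=\frac1n\sum_kw_{\rho,k}(g,c)\Big\{u\pm\big(D_k^{\prime(g)}-\ell_g^\star(c)\big)\Big\}.$$

The factor in braces has absolute value at most 2. If both $S^+_{\widehat\rho}(g,c)$ and $S^-_{\widehat\rho}(g,c)$ are positive, then the denominator of (2) is positive. Dividing by it shows that

$$\min_\pm S_{\widehat\rho}^\pm(g,c)>0\quad\Longrightarrow\quad|\widehat\ell_g(c)-\ell_g^\star(c)|<u.\tag{9}$$

**The population router.** Each $S_{\rho^\star}^\pm(g,c)$ is an average of i.i.d. terms. By (7) and the Lipschitz condition,

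$$\begin{aligned}\mathbb ES_{\rho^\star}^\pm(g,c)&=\int_IK_{h_g}(c-v)\big\{u\pm(\ell_g^\star(v)-\ell_g^\star(c))\big\}q_g(v)\,dv\\&\ge\frac{q_-u}4-q_+\Lambda\mu h_g\ \ge\ 2\kappa u.\end{aligned}$$

Its variance is at most $4q_+\|K\|_\infty/(nh_g)\lesssim\varepsilon^3$. Chebyshev's inequality gives

$$\Pr\Big\{\min_\pm S_{\rho^\star}^\pm(g,c)\le\kappa u\Big\}\lesssim\varepsilon^3/u^2\le\varepsilon.\tag{10}$$

The constant does not depend on $(g,c)$. These sums involve only the calibration sample, so by independence (10) also holds at the random point $(G_i^\star,C_i^\star)$.

**The learned router.** Only misrouted calibration points change the sums. Hence, for all $g$, all $c\in I$, and both signs simultaneously,

$$\big|S_{\widehat\rho}^\pm(g,c)-S_{\rho^\star}^\pm(g,c)\big|\le\Delta:=\frac{2\|K\|_\infty}{n\min_{g'}h_{g'}}\sum_k\mathbf 1\{\widehat\rho(X_k')\ne\rho^\star(X_k')\}.$$

Each $X_k'$ is independent of $\widehat\rho$, so Assumption 1 gives $\mathbb E\Delta\lesssim\gamma_m/h\le\varepsilon^2$. By Markov's inequality,

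$$\Pr(\Delta>\kappa u)\lesssim\varepsilon.\tag{11}$$

Now suppose that $G_i=G_i^\star$, that both sums $S^\pm_{\rho^\star}(G_i^\star,C_i^\star)$ exceed $\kappa u$, and that $\Delta\le\kappa u$. Then $C_i=C_i^\star$ and both sums $S^\pm_{\widehat\rho}(G_i,C_i)$ are positive, so (9) gives $|\widehat L_i-L_i^\star|<u$. A union bound using (8), (10), and (11) completes the proof. □

### A.3 Proof of Theorem 1

*Proof.* Write $\delta:=m^{-1/2}+\varepsilon$ and define three functions from $[0,1]$ to $[0,1]$:

$$f_0(x):=\mathbf 1\{x\le t^\star\},\qquad f_1(x):=(x-\alpha)_+f_0(x),\qquad f_2(x):=(\alpha-x)_+ .$$

Each is 1-Lipschitz on either side of $t^\star$. Hence, for every $u>0$,

$$|f_j(x)-f_j(y)|\le u+\mathbf 1\{|x-y|>u\}+\mathbf 1\{|y-t^\star|\le u\}.$$

Take $x=\widehat L_i$, $y=L_i^\star$, and $u=a\varepsilon$. Proposition 1 and Assumption 3 give

$$\frac1m\sum_i\mathbb E\big|f_j(\widehat L_i)-f_j(L_i^\star)\big|\lesssim\varepsilon\qquad(j=0,1,2).\tag{12}$$

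**The reported set.** Apply Lemma 1 with $x_i=\widehat L_i$, $t=t^\star$, and the constant $b$ of Assumption 3. Then $A$ and $B$ are the averages of $f_1(\widehat L_i)$ and $f_2(\widehat L_i)$. Since $t^\star>\alpha$, the identity $\Psi_\alpha(t^\star)=0$ says that

$$\mathbb Ef_1(L^\star)=\mathbb Ef_2(L^\star)=b.$$

The $L_i^\star$ are i.i.d., so the averages of $f_1(L_i^\star)$ and $f_2(L_i^\star)$ each have mean $b$ and variance at most $1/m$. Together with (12), this gives $\mathbb E|A-b|+\mathbb E|B-b|\lesssim\delta$. Lemma 1 and the case $j=0$ of (12) now yield

$$\frac1m\sum_i\mathbb E|R_i-R_i^\star|\lesssim\delta,\tag{13}$$

which is the first bound in (5).

**The error rate.** The indicator $R_i^\star$ is a function of $(G_i^\star,C_i^\star)$. Conditioning on this pair and using $\Psi_\alpha(t^\star)=0$ gives

$$\mathbb E[D_i^\star R_i^\star]=\mathbb E[L_i^\star R_i^\star]=\alpha p^\star .$$

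Moreover, pointwise,

$$|D_iR_i-D_i^\star R_i^\star|\le|R_i-R_i^\star|+\mathbf 1\{G_i\ne G_i^\star\}.$$

Let $p:=\mathbb E[R]/m$ and $v:=\mathbb E[V]/m$. By (13) and Proposition 1, $|p-p^\star|\lesssim\delta$ and $|v-\alpha p^\star|\lesssim\delta$. Since $v=p\cdot\mathrm{mFDR}$ and $0\le\mathrm{mFDR}\le1$,

$$p^\star\,|\mathrm{mFDR}-\alpha|=\big|(p^\star-p)\,\mathrm{mFDR}+(v-\alpha p^\star)\big|\lesssim\delta .$$

Dividing by $p^\star\ge p_0$ proves the second bound in (5).

Finally, take $h=n^{-1/5}$ in (4). Then $(nh)^{-1/3}=n^{-4/15}\le n^{-1/5}$ and $(\gamma_m/h)^{1/2}=\gamma_m^{1/2}n^{1/10}$, which proves (6) and the stated limit. The sequence $\zeta_m$ is bounded, so $\zeta_m\lesssim\zeta_m^{1/2}$, and (1) follows. □
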